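\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{Monotone Determinacy and Datalog Rewritings\\
of Conjunctive Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A view determines a query in a monotone way if the answer to the query is a
monotone function of the view image. For Regular Path Queries (RPQs) this
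property is known to be decidable and to imply the existence of a Datalog
rewriting. We study both questions for binary Conjunctive Regular Path
Queries (CRPQs), assuming that empty paths can neither merge the two output
variables nor isolate a variable.

We obtain a dichotomy on the shape of the query. If the atoms between
quantified variables form a forest, then for CRPQ views of any shape,
monotone determinacy is decidable in exponential space and yields a Datalog
rewriting. For queries of any other shape, and already for RPQ views,
monotone determinacy is undecidable and does not imply a Datalog rewriting.
It then implies a polynomial-time rewriting if and only if all disjoint NP
pairs can be separated in polynomial time. This answers the decidability
question left open by Francis, Segoufin and Sirangelo. We also exhibit a
context-free view that determines an RPQ in a monotone way and for which
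every rewriting is coNP-hard.
\end{abstract}

\section{Introduction}

A graph database is a directed graph with labeled edges. In data
integration, caching and access control, such a database $D$ is available
only through the answers $\V(D)$ to a set $\V$ of queries, called a view.
Another query $Q$ can be answered if $Q(D)$ is a function of $\V(D)$. One
then says that $\V$ \emph{determines} $Q$, and a query computing this
function is a \emph{rewriting}. The two basic problems are to decide
determinacy and to find a rewriting that can be evaluated efficiently.

For Regular Path Queries (RPQs), determinacy is undecidable~\cite{GMO}.
Both problems have good solutions, however, if the function is required to
be monotone. Calvanese, De~Giacomo, Lenzerini and Vardi~\cite{CGLV02} showed
that \emph{monotone determinacy} is \textsc{ExpSpace}-complete for RPQs.
Francis, Segoufin and Sirangelo~\cite{FSS} showed that it implies a
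rewriting in Datalog, and hence one computable in polynomial time.

Queries over graphs usually join several paths, and the standard language
for this is that of Conjunctive Regular Path Queries (CRPQs). Whether
monotone determinacy is decidable for CRPQs was left open in~\cite{FSS}.
More broadly, one would like to know whether monotonicity is what makes
rewritings efficient, or whether this is a feature of single paths.

We answer both questions. The \emph{shape} of a CRPQ is what remains when
its regular languages are erased. We call the shape \emph{acyclic} if the
atoms between quantified variables form a forest. Cycles through the output
variables are allowed. Our queries and views are binary and \emph{proper}:
empty paths cannot merge the two output variables or isolate a variable.
A condition of this kind is needed already for RPQs
(Remark~\ref{rem:proper}).

\begin{thm}\label{thm:main}
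For proper binary queries and views the following hold.
\begin{enumerate}
\item If $Q$ is a CRPQ of acyclic shape and $\V$ is any CRPQ view, it is
decidable in exponential space whether $\V$ determines $Q$ in a monotone
way. When it does, a Datalog rewriting can be computed.
\item Fix any shape that is not acyclic, and consider RPQ views and CRPQs of
that shape.
\begin{enumerate}
\item Monotone determinacy is undecidable, even for one fixed query.
\item Some query that is determined in a monotone way has no Datalog
rewriting, and no rewriting by monotone circuits of polynomial size.
\item Monotone determinacy always implies a polynomial-time rewriting if and
only if every two disjoint $\NP$ sets are separated by a set in
$\mathrm{P}$.
\end{enumerate}
\end{enumerate}
\end{thm}

Part~(1) also holds with unions and inverse edges. It covers RPQ queries
with CRPQ views, for which plain determinacy is undecidable
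\cite[Section~3]{FSS}. In part~(2), one atom $L(z,z)$ on a quantified
variable is responsible for all three statements; longer cycles are reduced
to this case by atoms whose language is $\{\varepsilon\}$. The condition
in~(2c) implies $\mathrm{P}=\NP\cap\coNP$. Unless this collapse occurs, no
polynomial-time query language can therefore take the place of Datalog.

The other extension of RPQs considered in~\cite{FSS} is to context-free
views. There, monotone determinacy of an RPQ was shown to give a rewriting
with $\coNP$ data complexity. We prove that this bound is optimal
(Theorem~\ref{thm:cf}).

\paragraph{Related work}
Our positive result follows the plan of~\cite{FSS}: express the failure of
the query as a constraint satisfaction problem, as in~\cite{CGLV00b}, and
show that local consistency in the sense of Feder and Vardi~\cite{FV} solves
it on the view images of the minimal witnesses of the query.
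Lemma~\ref{lem:sweep} adapts the game argument of~\cite{FSS}. What we add is
a family of templates for acyclic queries and a width bound that holds for
views of any shape. The complexity bound uses the automata technique
of~\cite{CGLV00a}. Two-way RPQs are treated in~\cite{CGLV07,FSS}.

The closest negative results are due to Benedikt, Kikot,
Ostropolski-Nalewaja and Romero~\cite{BKOR}. For Monadic Datalog queries and
views defined by unions of conjunctive queries, they prove that monotone
determinacy is undecidable and does not imply a Datalog rewriting. From them
we take the idea of letting a view produce a grid, whose tiles are the
possible explanations of the view facts. We obtain such a grid from path
views and a single CRPQ, and use it to encode arbitrary $\NP$ pairs in exact
view images. The rewriting results of~\cite{BKOR} for recursive queries rest
on view images of bounded treewidth, which recursive path views do not
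provide.

The device of placing a set of forbidden words both in the query and in the
view comes from G{\l}uch, Marcinkowski and Ostropolski-Nalewaja~\cite{GMO}.
Without monotonicity, the relevance of $\NP\cap\coNP$ to rewritings was
observed for unions of conjunctive queries by Nash, Segoufin and
Vianu~\cite{NSV}. For disjoint $\NP$ pairs see~\cite{GS}.

\section{Preliminaries}

\paragraph{Graph databases and paths}
A \emph{database} over a finite alphabet $\sigma$ is a finite directed graph
whose edges are labeled by letters of $\sigma$. Paths may repeat nodes and
edges. A \emph{two-way path} may also follow an $a$-edge backwards, and then
reads the letter $a^-$. A \emph{homomorphism} is a map on nodes that
preserves labeled edges.

\paragraph{Queries and query languages}
For a language $L$, let $L(D)$ be the set of pairs of nodes joined in $D$ by
a path with label in $L$. This query is an \emph{RPQ} if $L$ is regular, and
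a \emph{context-free path query} if $L$ is context-free. Regular languages
are given by nondeterministic automata with one initial state, and $+$
denotes union. We say that $z$ has an \emph{$L$-loop} if $(z,z)\in L(D)$.

A \emph{CRPQ} is a formula
\[
 Q(x,y)=\exists \bar z\ \bigwedge_i L_i(s_i,t_i),
\]
where the $L_i$ are regular and the $s_i,t_i$ are among $x,y,\bar z$. Every
variable must occur in an atom. A \emph{match} in $D$ is an assignment of
all variables that satisfies all atoms. A \emph{C2RPQ} may use two-way
paths, and a \emph{UC2RPQ} is a finite union of C2RPQs.

\begin{defi}[Shape]
The \emph{shape} of a C2RPQ is the directed multigraph on its variables with
one arc for each atom, and with $x,y$ distinguished. It is \emph{acyclic} if
deleting $x$ and $y$ and forgetting directions leaves a forest. Otherwise it
is \emph{cyclic}. Loops and pairs of parallel edges count as cycles. A
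UC2RPQ is acyclic if all its disjuncts have acyclic shapes.
\end{defi}

An \emph{expansion} $(\pi,u,v)$ of a UC2RPQ $Q$ is obtained by choosing a
disjunct and a word in the language of each atom. Each atom is replaced by a
path with that label and fresh inner nodes; an empty word identifies the two
variables. The nodes $u,v$ correspond to $x,y$. We have $(u',v')\in Q(D)$
iff some expansion has a homomorphism to $D$ sending $u,v$ to $u',v'$. In
particular, homomorphisms preserve answers.

A query is \emph{proper} if, in each expansion, $u\neq v$ and every node lies
on an edge. This is automatic when no language contains $\varepsilon$.
\emph{All path queries, CRPQs and UC2RPQs used as queries or views below are
proper.} Isolated nodes of a database then have no effect on answers.

Datalog has its usual meaning, without negation or inequality. Datalog
queries are preserved under homomorphisms.

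\paragraph{Views}
A \emph{view} $\V$ is a finite set of binary queries. The \emph{view image}
$\V(D)$ is the set of facts $V(a,b)$ with $V\in\V$ and $(a,b)\in V(D)$. An
\emph{instance} is any finite set of facts over these symbols. Its nodes are
those occurring in its facts.

\paragraph{Determinacy and rewriting}
The view $\V$ \emph{determines} $Q$ if $\V(D)=\V(D')$ implies $Q(D)=Q(D')$.
It does so \emph{in a monotone way} if
\[
 \forall D,D'\qquad \V(D)\subseteq\V(D')\ \Rightarrow\ Q(D)\subseteq Q(D').
\]
A \emph{rewriting} is a map $R$ from instances to binary relations such that
$R(\V(D))=Q(D)$ for all $D$. Nothing is required on instances that are not
view images. If $\V$ determines $Q$, every node occurring in $Q(D)$ is a
node of $\V(D)$. Otherwise, renaming that node would change the answer but
not the view image.

\begin{rem}\label{rem:proper}
Consider $Q=ca^+c$ and the views $V_1=c$, $V_2=\varepsilon+a$ and
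$V_3=caa^+c$, of which $V_2$ is not proper. The formula
\[
 V_3(x,y)\ \vee\ \exists z,z'\ \bigl(z\ne z'\wedge V_1(x,z)\wedge
 V_2(z,z')\wedge V_1(z',y)\bigr)
\]
is a monotone rewriting. However, the view image of the path $cac$ maps
homomorphically to that of the path $cc$, endpoints to endpoints. Hence
there is no Datalog rewriting.
\end{rem}

\section{Monotone determinacy problem}\label{sec:cyclic}

Throughout this section we fix a cyclic shape. For binary words, write
$a\le b$ if they have the same length and $a_j\le b_j$ for all $j$. A pair
$(A,B)$ of sets of binary words is \emph{monotonically disjoint} if there
are no $a\in A$ and $b\in B$ with $a\le b$. All of
Theorem~\ref{thm:main}(2) comes from the following construction.

\begin{thm}\label{thm:universal}
For all $A,B\subseteq\{0,1\}^*$ in $\NP$, there are an RPQ view $\V$, a CRPQ
$Q$ of the given cyclic shape, and a polynomial-time map $b\mapsto E_b$ from
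words to nonempty instances, with the following properties.
\begin{enumerate}
\item If $(A,B)$ is monotonically disjoint, then $\V$ determines $Q$ in a
monotone way.
\item If $a\le b$ for some $a\in A$, then $E_b=\V(D)$ for a database $D$
such that $Q(D)$ consists of all pairs of nodes of $E_b$.
\item If $b\in B$, then $E_b=\V(D)$ for a database $D$ with
$Q(D)=\emptyset$.
\item For words $b$ of a fixed length, all $E_b$ have the same nodes. Each
fact is always present, always absent, or present exactly when one
particular bit of $b$ is $1$.
\end{enumerate}
\end{thm}

The proof has two steps. We first show that views can express tiling
problems in which tiles are placed on pairs of nodes. We then build a tiling
problem from $A$ and $B$.

\subsection{From tilings to views}

\begin{defi}[Boards and tilings]
A \emph{tiling system} consists of a finite set $\Lambda$ of \emph{values}
with a distinguished value $\$$, a finite set $\Theta$ of \emph{tiles}, maps
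$\row,\col:\Theta\to\Lambda$, and relations $H,U\subseteq\Theta^2$.

A \emph{board} is a directed graph with at least two nodes, a value
$\lambda(x)\in\Lambda$ for each node, and a symmetric relation $C$ on nodes.
Exactly one node, written $o$, has value $\$$.

A \emph{tiling} of the board is a map $\theta:C\to\Theta$ such that
\begin{itemize}
\item $\row(\theta(x,y))=\lambda(x)$ and $\col(\theta(x,y))=\lambda(y)$ for
all $(x,y)\in C$;
\item for every arc $y\to y'$ and every $x$ with $(x,y),(x,y')\in C$,
\[
 (\theta(x,y),\theta(x,y'))\in H
 \quad\text{and}\quad
 (\theta(y,x),\theta(y',x))\in U.
\]
\end{itemize}
A \emph{ring} is a board whose graph is a directed cycle and in which $C$
contains all pairs. A board \emph{contains a ring} if it has a simple cycle
of length at least two through $o$ whose node set $Z$ satisfies
$Z\times Z\subseteq C$.
\end{defi}

Thus a tiling of a ring of length $n$ is a tiling of an $n\times n$ torus.

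Fix a tiling system. Let $\Sigma=\Lambda\times\Lambda$, and let
$\Sigma'=\{c'\mid c\in\Sigma\}$ be a disjoint copy. The \emph{letter} of an
arc $y\to y'$ is $(\lambda(y),\lambda(y'))$. The \emph{word} of a ring is
the sequence of letters of its arcs, starting from $o$. These words form the
regular language
\[
 K=\{(\$,\lambda_1)(\lambda_1,\lambda_2)\cdots(\lambda_{n-1},\$)
 \mid n\ge2,\ \lambda_1,\dots,\lambda_{n-1}\neq\$\}.
\]
Let $\Pi$ contain a letter $[t,t']$ for each pair of tiles, and put
$\sigma=\Sigma\cup\Sigma'\cup\Pi\cup\{d,e,f\}$. The regular language $F$ of
\emph{forbidden words} consists of
\begin{itemize}
\item[(F1)] the word $e$;
\item[(F2)] the words in $f\sigma^*(\Sigma+d)\sigma^*$;
\item[(F3)] the words $[t_1,t_2][t_3,t_4]$ with $(t_3,t_4)\ne(t_2,t_1)$;
\item[(F4)] the words $(\lambda,\mu)'[t_1,t_2][t_3,t_4]$ that violate at
least one of the conditions
\[
 (t_3,t_2)\in H,\qquad (t_4,t_1)\in U,\qquad \col(t_3)=\row(t_4)=\lambda.
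\]
\end{itemize}
Let $L=K+F$. The view $\V$ consists of the RPQs
\[
 V_c=c+c'\ \ (c\in\Sigma),\qquad V_C=\Sigma^++d+\Pi,\qquad V_K=K+f,\qquad
 V_F=F,\qquad V_W=\sigma^+ .
\]

To define $Q$, choose in the shape an undirected cycle of quantified
variables. Give one atom of this cycle the language $L$, and give its other
atoms, if any, the language $\{\varepsilon\}$. Give every remaining atom the
language $\sigma^+$. A match sends all variables of the cycle to one node,
and this node has an $L$-loop. The query and the views are proper.

The idea is that a database can explain a fact $V_K(z,z)$ without creating
an $L$-loop only by using $f$. By (F2), it must then explain the neighboring
facts by primed letters and tiles.

\begin{lem}\label{lem:sound}
Suppose $\V(D)\subseteq\V(D')$ and $Q(D)\not\subseteq Q(D')$. Then some node
$z_0$ has no $L$-loop in $D'$, although $D$ has a path from $z_0$ to $z_0$
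labeled by the word of a ring that has a tiling.
\end{lem}

\begin{proof}
Take a match in $D$ for a pair $(u,v)\notin Q(D')$. Let $z_0$ be the image
of the chosen cycle of variables. Let $z_0,z_1,\dots,z_{n-1},z_0$ be a path
in $D$ with label $w\in L$. Indices are taken modulo $n$, and the $z_i$ need
not be distinct.

No $z_i$ has an $L$-loop in $D'$. Indeed, modify the match by sending the
variables of the cycle to $z_i$. As $z_0$ and $z_i$ reach each other, all
$\sigma^+$-atoms still hold in $D$. They hold in $D'$ because of $V_W$. An
$L$-loop at $z_i$ in $D'$ would thus give $(u,v)\in Q(D')$.

Because of the view $V_F$, it follows that $w\notin F$. So
$w=c_0\cdots c_{n-1}$ belongs to $K$ and is the word of a ring on
$\{0,\dots,n-1\}$. The facts
\[
 V_K(z_0,z_0),\qquad V_{c_i}(z_i,z_{i+1}),\qquad V_C(z_i,z_j)
\]
hold in $D$ for all $i,j$, and hence in $D'$. In particular the $z_i$ all
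reach each other in $D'$. As $z_0$ has no $K$-loop in $D'$, it has an
$f$-edge to itself. By (F2), no path of $D'$ from some $z_i$ to some $z_j$
uses a letter of $\Sigma\cup\{d\}$.

Consequently $D'$ has a $c_i'$-edge from $z_i$ to $z_{i+1}$ and a
$\Pi$-edge from $z_i$ to $z_j$, for all $i,j$. Choose such a $\Pi$-edge for
each pair $(i,j)$, and let $\theta(i,j)$ be the first component of its
label. By (F3), the label is $[\theta(i,j),\theta(j,i)]$. The closed path
$z_i,z_{i+1},z_j,z_i$ therefore has label
\[
 c_i'\ [\theta(i+1,j),\theta(j,i+1)]\ [\theta(j,i),\theta(i,j)].
\]
None of these words is in (F4). This says exactly that $\theta$ is a tiling
of the ring.
\end{proof}

For a board $\B$, let $E(\B)$ be the following instance on its nodes. The
relation $V_c$ consists of the arcs with letter $c$. The relation $V_C$ is
$C$, and $V_K$ is $\{(o,o)\}$. The relation $V_F$ consists of all pairs of
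distinct nodes, and $V_W$ of all pairs.

\begin{lem}\label{lem:images}
If $\B$ contains a ring, then $E(\B)=\V(D^+)$ for a database $D^+$ in which
$Q$ selects all pairs of nodes. If $\B$ has a tiling, then $E(\B)=\V(D^-)$
for a database $D^-$ in which $Q$ selects no pair.
\end{lem}

\begin{proof}
Both databases have the nodes of $\B$. Both have a $c'$-edge for each arc
with letter $c$, and an $e$-edge from each node to each other node. Hence
$V_W$ selects all pairs, and $V_F$ selects at least all pairs of distinct
nodes. Moreover $Q$ selects all pairs if some node has an $L$-loop, and no
pair otherwise.

To obtain $D^+$, add a $d$-edge for each pair in $C$, and a $c$-edge for
each arc of the ring with letter $c$. The relations $V_c$ are as required.
Nonempty paths over $\Sigma$ join nodes of the ring, so $V_C(D^+)=C$. The
only path with label in $K$ goes once around the ring from $o$. Thus
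$V_K(D^+)=\{(o,o)\}$, and $o$ has an $L$-loop. The words in (F2)--(F4) use
letters absent from $D^+$, so $V_F(D^+)$ contains no pair $(x,x)$.

To obtain $D^-$ from a tiling $\theta$, add instead an $f$-edge from $o$ to
$o$, and for each $(x,y)\in C$ an edge from $x$ to $y$ labeled
$[\theta(x,y),\theta(y,x)]$. No letter of $\Sigma\cup\{d\}$ occurs. Hence
$V_c$, $V_C$ and $V_K$ are as required, and no path has its label in $K$ or
in (F2). No closed path has its label in (F1) or (F3), by construction, or
in (F4), because $\theta$ is a tiling. So no node has an $L$-loop, and
$V_F$ is as required too.
\end{proof}

\subsection{From machines to tilings}\label{sec:machines}

Let $A,B\in\NP$. The values on a ring will carry a word of $A$ together with
a certificate. A tiling will carry an accepting computation on a word of
$B$, and will also check that certificate.

By the Cook--Levin theorem, one can compute in time polynomial in $\ell$ a
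3-CNF formula $\varphi_\ell(x_1,x_2,\dots)$ such that $a\in\{0,1\}^\ell$ is
in $A$ iff the assignment $x_1\cdots x_\ell=a$ extends to a satisfying one.
We write literals as ``$x_j=\beta$''.

Let $\TM$ be a nondeterministic polynomial-time machine with one tape and
several tracks. Cell $0$ holds an end marker, and cells $1,\dots,\ell$ hold
the input $b$. The machine works in two phases.
\begin{itemize}
\item The first phase is deterministic and its steps depend only on $\ell$.
The machine computes $\varphi_\ell$ and \emph{shows} its clauses one at a
time. To show a clause whose $k$th literal is ``$x_j=\beta$'', it puts the
mark $(k,\beta)$ on cell $j$, for $k=1,2,3$. It then spends one step in a
state $\mathit{show}$ and erases the marks. A cell may hold several marks,
and the state $\mathit{show}$ has no other use.
\item The second phase runs a machine for $B$ on $b$. After accepting, $\TM$
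stays in the same configuration.
\end{itemize}

We use the standard description of computations by squares of dominoes
(see e.g.~\cite{vEB}). There are a finite set $P$ of dominoes, relations
$H_0,U_0\subseteq P^2$ for consecutive positions in a row and in a column,
and a set of permitted dominoes for each of the four borders. The correctly
filled $n\times n$ squares describe exactly the accepting computations of
$\TM$, on any input, that fit in $n$ configurations of $n$ cells. The domino
in row $i$ and column $j$ records the state at time $i$ and the content of
cell $j$ at that time. Rows and columns are numbered from $0$.

Let $\Lambda=\{\$\}\cup(\{1,2,3\}\times\{0,1\})$. In a value $(k,\beta)$, we
call $k$ the \emph{choice} and $\beta$ the \emph{bit}. The tiles are the
triples $(p,\lambda,\mu)\in P\times\Lambda\times\Lambda$ such that
\begin{itemize}
\item[(T1)] if $\lambda=\$$ then $p$ is permitted in the first row, and if
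$\mu=\$$ then $p$ is permitted in the first column;
\item[(T2)] if $\lambda=\$$ and $p$ holds the input symbol $0$, then $\mu$
has bit $0$;
\item[(T3)] if $\lambda$ has choice $k$, and $p$ has the state
$\mathit{show}$ and the mark $(k,\beta)$, then $\mu$ has bit $\beta$.
\end{itemize}
Set $\row(p,\lambda,\mu)=\lambda$ and $\col(p,\lambda,\mu)=\mu$. A pair of
tiles $((p_1,\lambda_1,\mu_1),(p_2,\lambda_2,\mu_2))$ belongs to
\begin{itemize}
\item $H$ if either $\mu_2\ne\$$ and $(p_1,p_2)\in H_0$, or $\mu_2=\$$ and
$p_1$ is permitted in the last column;
\item $U$ if either $\lambda_2\ne\$$ and $(p_1,p_2)\in U_0$, or
$\lambda_2=\$$ and $p_1$ is permitted in the last row.
\end{itemize}
The \emph{bit sequence} of a ring with values
$\$,(k_1,\beta_1),\dots,(k_{n-1},\beta_{n-1})$ is
$\beta_1\cdots\beta_{n-1}$.

\begin{lem}\label{lem:ring}
If a ring has a tiling, then its bit sequence has a prefix $a\in A$ such
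that $a\le b$ for some $b\in B$.
\end{lem}

\begin{proof}
By (T1) and the definitions of $H$ and $U$, the dominoes of the tiling fill
a square correctly. They describe an accepting computation on some $b\in B$.
Let $\ell=|b|$ and $a=\beta_1\cdots\beta_\ell$. Condition (T2) in row $0$
gives $a\le b$.

Each clause of $\varphi_\ell$ is shown at some time $i\ge1$. Let
``$x_j=\beta$'' be its $k_i$th literal. Condition (T3) at position $(i,j)$
gives $\beta_j=\beta$. Thus the bit sequence satisfies $\varphi_\ell$, and
$a\in A$.
\end{proof}

For $b\in\{0,1\}^\ell$ we define a board $\B_b$. Let $n>\ell+1$ be a
polynomial in $\ell$ large enough for all computations of $\TM$ on inputs of
length $\ell$. Layer $0$ of the board is $\{o\}$. For $1\le j<n$, layer $j$
has one node for each value other than $\$$. There is an arc from every node
of layer $j$ to every node of layer $j+1$ modulo $n$.

Let $x$ be in layer $i$, and let $y$ be a node with bit $\beta$ in a layer
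$j\ge1$. We call $(x,y)$ a \emph{conflict} if
\begin{itemize}
\item $i=0$, $j\le\ell$, $b_j=0$ and $\beta=1$; or
\item $x$ has choice $k$, and at time $i$ the machine shows a clause whose
$k$th literal is ``$x_j=1-\beta$''.
\end{itemize}
There are no other conflicts. Let $C$ consist of the pairs $(x,y)$ such that
neither $(x,y)$ nor $(y,x)$ is a conflict. The board can be computed in
polynomial time by running the first phase of $\TM$.

\begin{lem}\label{lem:board}
If $a\in A$ and $a\le b$, then $\B_b$ contains a ring whose bit sequence
begins with $a$. If $b\in B$, then $\B_b$ has a tiling.
\end{lem}

\begin{proof}
For the first claim, extend $a$ to an assignment
$\beta_1\cdots\beta_{n-1}$ satisfying $\varphi_\ell$. If a clause is shown
at time $i$, let $k_i$ be the index of one of its true literals. Otherwise
let $k_i=1$. Take $o$ and, in each layer $j\ge1$, the node of value
$(k_j,\beta_j)$. These nodes form a cycle and have no conflicts.

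For the second claim, take an $n\times n$ square $(p_{ij})$ describing an
accepting computation on $b$. For $(x,y)\in C$, with $x$ in layer $i$ and
$y$ in layer $j$, put $\theta(x,y)=(p_{ij},\lambda(x),\lambda(y))$. This
triple satisfies (T2) and (T3) because $(x,y)$ is not a conflict. Condition
(T1) and the constraints $H$ and $U$ hold because the square is correctly
filled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take the view and the query of this tiling system, and let $E_b=E(\B_b)$.
Property~(1) follows from Lemmas~\ref{lem:sound} and~\ref{lem:ring}.
Properties~(2) and~(3) follow from Lemmas~\ref{lem:board}
and~\ref{lem:images}. For a fixed length $\ell$, the only facts that depend
on $b$ are $V_C(o,y)$ and $V_C(y,o)$, where $y$ has bit $1$ and lies in a
layer $j\le\ell$. They are present iff $b_j=1$. This proves~(4).
\end{proof}

\begin{cor}\label{cor:undec}
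For every cyclic shape there is a CRPQ $Q$ of that shape such that it is
undecidable whether a given RPQ view determines $Q$ in a monotone way.
\end{cor}

\begin{proof}
Fix a prefix-free binary code for Turing machines. Let $A$ consist of the
words $pw$ such that $w$ encodes a halting computation of the machine with
code $p$ on the empty input. Let $B=\{0,1\}^*$, and take the corresponding
$\V$ and $Q$. Given a code $p$, let $K_p\subseteq K$ be the regular set of
words of rings whose bit sequence begins with $p$. Let $\V_p$ be $\V$
together with the RPQ $K\setminus K_p$.

Suppose that $\V_p$ does not determine $Q$ in a monotone way, and apply
Lemma~\ref{lem:sound} to a counterexample $D,D'$. The word of the resulting
ring is in $K_p$, since otherwise the new view would give $z_0$ a $K$-loop
in $D'$. By Lemma~\ref{lem:ring}, its bit sequence has a prefix in $A$. As
the code is prefix-free, machine $p$ halts.

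Conversely, suppose $b=pw\in A$. By Lemma~\ref{lem:board}, $\B_b$ has a
tiling and contains a ring with word in $K_p$. On the two databases built in
Lemma~\ref{lem:images}, the new view is empty. They therefore have the same
image under $\V_p$, but different answers to $Q$.
\end{proof}

\section{Complexity of rewritings}

We now assume monotone determinacy and ask how hard the query is to answer
from the view. The reductions below produce exact view images, so they apply
to every rewriting.

\subsection{Queries of cyclic shape}

A \emph{rewriting by monotone circuits} provides, for each finite set of
nodes, a circuit of AND and OR gates and constants. The circuit has one
input for each possible view fact and one output for each pair of nodes. It
must compute $Q(D)$ from $\V(D)$ whenever $\V(D)$ has that set of nodes.

\begin{thm}\label{thm:nodatalog}
For every cyclic shape there are an RPQ view $\V$, a CRPQ $Q$ of that shape,
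and $\delta>0$ with the following properties. The view determines $Q$ in a
monotone way. Every rewriting by monotone circuits has size at least
$2^{N^\delta}$ on $N$ nodes, for infinitely many $N$. There is no Datalog
rewriting, even if inequalities are allowed.
\end{thm}

\begin{proof}
Encode graphs on $m$ vertices by their adjacency bits, and let
$k=\lfloor m^{1/4}\rfloor$. Let $A$ be the set of graphs with a $k$-clique,
and $B$ the set of $(k-1)$-colorable graphs. This is a monotonically
disjoint pair of $\NP$ sets. Every monotone circuit that accepts the graphs
of $A$ and rejects those of $B$ on $m$ vertices has size
$2^{\Omega(\sqrt k)}$, by the bound of Razborov~\cite{Raz} as improved by
Alon and Boppana~\cite{AB}.

Apply Theorem~\ref{thm:universal}. The instances $E_b$ have $N=m^{O(1)}$
nodes. In a monotone circuit for a rewriting, replace each input by a
constant or a bit of $b$ according to~(4), and keep one output. By~(2)
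and~(3), the resulting circuit accepts $A$ and rejects $B$. This gives the
lower bound.

On a fixed set of $N$ nodes, a Datalog program has polynomially many ground
rules and reaches its fixpoint in polynomially many stages. Inequalities
become constants. Unrolling the stages gives a monotone circuit of
polynomial size, as observed in~\cite{ACY}.
\end{proof}

Two disjoint sets are \emph{$\mathrm{P}$-separable} if some set in
$\mathrm{P}$ contains the first and is disjoint from the second.

\begin{thm}\label{thm:pairs}
For every cyclic shape, the following are equivalent.
\begin{enumerate}
\item Whenever an RPQ view determines a CRPQ of that shape in a monotone
way, there is a rewriting computable in polynomial time.
\item Every two disjoint $\NP$ sets are $\mathrm{P}$-separable.
\end{enumerate}
\end{thm}

\begin{proof}
Assume~(1), and let $A_0,B_0\subseteq\{0,1\}^*$ be disjoint $\NP$ sets.
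Write $\overline w$ for the bitwise complement of $w$. Put
$A=\{w\overline w\mid w\in A_0\}$ and $B=\{w\overline w\mid w\in B_0\}$. Two
words of this form are comparable only if they are equal, so $(A,B)$ is
monotonically disjoint. Let $R$ be a polynomial-time rewriting for the view
and query of Theorem~\ref{thm:universal}. Then the set of all $w$ with
$R(E_{w\overline w})\ne\emptyset$ separates $A_0$ from $B_0$.

Assume~(2). For a fixed RPQ view, every view image $E$ is the image of a
database with $O(|E|^2)$ nodes \cite[Section~4.1]{FSS}. Consider the triples
$(E,u,v)$ for which such a database exists with $(u,v)\in Q(D)$, and those
for which one exists with $(u,v)\notin Q(D)$. Both sets are in $\NP$, and
they are disjoint by determinacy. Applying a separator to each pair of nodes
of $E$ gives a polynomial-time rewriting.
\end{proof}

\subsection{Context-free views}

If a context-free view determines an RPQ in a monotone way, there is a
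rewriting with $\coNP$ data complexity \cite[Section~6.1]{FSS}. We give the
matching lower bound.

\begin{thm}\label{thm:cf}
There are a context-free path query view $\V$ and an RPQ $Q$ such that $\V$
determines $Q$ in a monotone way and, for every rewriting $R$, deciding
whether $(u,v)\in R(E)$ is $\coNP$-hard.
\end{thm}

\begin{proof}
We reduce from non-3-colorability. Let $\Gamma=\{0,1,\bullet,\#,-\}$.
Vertices are named by nonempty binary words. The \emph{block} of a name $p$
is $\langle p\rangle=\tilde p\,{\bullet}{\bullet}\,p$, where $\tilde p$ is
$p$ reversed. Its \emph{center} is the position between the two bullets. A
graph with edges $p_1q_1,\dots,p_rq_r$ is coded by the word
\[
 \#\,\langle p_1\rangle{-}\langle q_1\rangle\,\#\cdots\#\,
 \langle p_r\rangle{-}\langle q_r\rangle\,\#.
\]
Let $L_{=}$ be the context-free set of words
${\bullet}\,p\,z\,\tilde p\,{\bullet}$, where $p$ is a name and
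$z\in\Gamma^+$ begins and ends with a letter of $\{\#,-\}$. Let
$L_{\neq}={\bullet}\{0,1\}^+{-}\{0,1\}^+{\bullet}$. In a code, the factors
in $L_{=}$ lead from a center to a later center with the same name. The
factors in $L_{\neq}$ join the two centers of an edge.

Take a Turing machine accepting exactly the codes of graphs that are not
3-colorable. Write its computations over a fresh alphabet $\Delta$, with
every other configuration reversed. Let $s,m,t$ be fresh letters. Let $J$ be
the set of words $sxmyt$ such that $x\in\Gamma^*$ and $y$ is an accepting
computation on $x$. Put $L_0=s\Gamma^*m\Delta^*t$. Then $L_0\setminus J$ is
context-free, by the classical argument for invalid
computations~\cite{Har}.

Add letters $c_i,d_i$ for $i=1,2,3$, and letters $\mathit{eq},\mathit{ne}$.
Let $F_0$ be the union of the languages
\[
\begin{array}{ll}
 s\Gamma^*d_j,\quad c_i\Gamma^*m\Delta^*t,\quad c_i\Gamma^+d_j,\quad
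 c_i\,\mathit{ne}\,d_i &\text{for all } i,j,\\[2pt]
 c_id_j,\quad c_i\,\mathit{eq}\,d_j &\text{for } i\ne j.
\end{array}
\]
The query is $Q=L_0+F_0$. The views are
\[
\begin{array}{c}
 V_{\mathit{in}}=s\Gamma^*+c_1+c_2+c_3,\qquad
 V_{\mathit{out}}=\Gamma^*m\Delta^*t+d_1+d_2+d_3,\\[2pt]
 V_{=}=L_{=}+\mathit{eq},\qquad V_{\neq}=L_{\neq}+\mathit{ne},\qquad
 V_{\mathit{err}}=(L_0\setminus J)+F_0 .
\end{array}
\]

Suppose $\V(D)\subseteq\V(D')$ and $(u,v)\in Q(D)\setminus Q(D')$. Because
of $V_{\mathit{err}}$, a path witnessing $Q$ in $D$ has a label $sxmyt$ in
$J$. Let $z_0,\dots,z_{|x|}$ be its nodes along $x$. For each $i$, choose
paths of $D'$ witnessing $V_{\mathit{in}}(u,z_i)$ and
$V_{\mathit{out}}(z_i,v)$. Their concatenation has its label outside $Q$. So
their labels are $c_{r(i)}$ and $d_{r(i)}$ for one color $r(i)$.

If the factor of $x$ from $i$ to $j$ is in $L_{=}$, then $V_{=}(z_i,z_j)$
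holds in $D'$. The language $F_0$ excludes a witness in $\Gamma^+$, so the
witness is $\mathit{eq}$, and $r(i)=r(j)$. Likewise, a factor in $L_{\neq}$
gives $r(i)\ne r(j)$. The graph coded by $x$ is thus 3-colorable, which
contradicts $sxmyt\in J$. This proves monotone determinacy.

Given a code $x$, let $E_x$ have the nodes $u,v,0,\dots,|x|$. Its facts are
$V_{\mathit{in}}(u,i)$ and $V_{\mathit{out}}(i,v)$ for all $i$, and
$V_{=}(i,j)$ or $V_{\neq}(i,j)$ whenever the factor from $i$ to $j$ is in
$L_{=}$ or $L_{\neq}$, respectively. It can be computed in polynomial time.
\begin{itemize}
\item If the graph is not 3-colorable, $E_x$ is the view image of a simple
path from $u$ to $v$ with a label $sxmyt\in J$. There $Q$ selects $(u,v)$.
\item If it is 3-colorable, give each center the color of its name, and
color the other positions arbitrarily. Call this map $r$. Replace the four
kinds of facts by edges labeled $c_{r(i)}$, $d_{r(i)}$, $\mathit{eq}$ and
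$\mathit{ne}$. In the resulting database $Q$ is empty, and hence so is
$V_{\mathit{err}}$. Its view image is $E_x$.
\end{itemize}
So $(u,v)\in R(E_x)$ iff the graph is not 3-colorable.
\end{proof}

\section{Datalog rewriting}

We turn to the other side of the dichotomy.

\begin{thm}\label{thm:acyclic}
Given a proper acyclic UC2RPQ $Q$ and a view $\V$ of proper UC2RPQs, one can
decide in exponential space whether $\V$ determines $Q$ in a monotone way.
If it does, one can compute a Datalog rewriting of $Q$ using $\V$.
\end{thm}

Since Datalog queries are monotone, the existence of a Datalog rewriting is
decidable for these queries and views, within the same bound.

\paragraph{Main idea and sketch of the proof}
Acyclicity is used once. It gives finitely many databases $M$, each with a
pair not selected by $Q$, into which every other such database maps.
Monotone determinacy then says that the view image of an expansion of $Q$
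never maps to $\V(M)$ in a way that respects the distinguished pairs. We
show that these view images have a linear order of bounded width, whatever
the shapes of the views. On instances with such an order, Datalog can
certify that no homomorphism exists. Preservation under homomorphisms then
carries the result from expansions to all databases.

In this section, ``exponential'' means at most $2^{p}$, where $p$ is a
polynomial in the size of $Q$ and $\V$.

\subsection{Monotone determinacy and templates}

\begin{lem}\label{lem:dual}
From an acyclic UC2RPQ $Q$ one can compute in exponential time a finite set
of triples $(M,s,t)$, called \emph{templates}, such that
\begin{enumerate}
\item $M$ is a database with nodes $s,t$, and $(s,t)\notin Q(M)$;
\item if $u,v$ are nodes of $D$ and $(u,v)\notin Q(D)$, then for some
template there is a homomorphism $D\to M$ sending $u,v$ to $s,t$.
\end{enumerate}
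\end{lem}

\begin{proof}
Assume that distinct disjuncts have distinct quantified variables. Replace
each occurrence of $x$ or $y$ in an atom by a fresh variable, \emph{tagged}
$x$ or $y$. Each disjunct is now a forest. Root its trees, and direct every
atom from parent to child, inverting its language if necessary. Give the
atoms automata with disjoint sets of states.

Introduce unary predicates $X$ and $Y$, a predicate $P_z$ for each variable,
and a predicate $P_q$ for each state. Consider the following rules.
\begin{itemize}
\item[(R1)] A node satisfies $P_z$ if it satisfies $P_q$ for the initial
state $q$ of every atom from $z$ to a child, and also $X$ (resp.\ $Y$) in
case $z$ is tagged $x$ (resp.\ $y$).
\item[(R2)] If $q$ is a final state of the atom leading to $z$, then a node
satisfying $P_z$ satisfies $P_q$.
\item[(R3)] If there is a transition from $q$ to $q'$ on a letter $a$,
possibly an inverse letter, then a node with an $a$-step to a node
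satisfying $P_{q'}$ satisfies $P_q$.
\end{itemize}
Take the least interpretation on $D$ that is closed under these rules and
has $X=\{u\}$ and $Y=\{v\}$. By induction on the trees, $P_z$ holds at a
node iff the subtree rooted at $z$ has a match sending $z$ to that node and
the tagged variables to $u$ and $v$, according to their tags. Hence
$(u,v)\notin Q(D)$ iff there is a set $Z$, consisting of one root from each
disjunct, such that $P_z$ is empty for all $z\in Z$.

For each such choice $Z$ of roots, define a database $M_Z$. Its nodes are
the sets of predicates that are closed under (R1) and (R2) and contain no
$P_z$ with $z\in Z$. Regard each node as satisfying the predicates it
contains. Put an $a$-edge from $S$ to $S'$ whenever this edge respects (R3),
both for $a$ and for $a^-$. The templates are all triples $(M_Z,s,t)$ with
$X\in s$ and $Y\in t$.

This interpretation on $M_Z$ is closed under the rules, so it contains the
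least one with $X=\{s\}$ and $Y=\{t\}$. This gives~(1). For~(2), choose $Z$
as above, and send each node of $D$ to the set of predicates it satisfies in
the least interpretation.
\end{proof}

An \emph{$M$-coloring} of an instance $E$ is a map $h$ from its nodes to the
nodes of $M$ such that $(h(a),h(b))\in V(M)$ for every fact $V(a,b)$ of $E$.

A \emph{counterexample} consists of an expansion $(\pi,u,v)$ of $Q$, a
template $(M,s,t)$, and a map $h$ from the nodes of $\pi$ to those of $M$.
The map must send $u,v$ to $s,t$ and restrict to an $M$-coloring of
$\V(\pi)$. It need not preserve the edges of $\pi$. The following criterion
is a form of the ``homomorphic determinacy'' of~\cite{BKOR}.

\begin{prop}\label{prop:criterion}
The view $\V$ determines $Q$ in a monotone way iff there is no
counterexample.
\end{prop}

\begin{proof}
Given a counterexample, build a database $D'$ as follows. Start from the
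nodes of $\pi$, with no edges. For each fact $V(a,b)$ of $\V(\pi)$, take a
fresh expansion of $V$ that maps to $M$ with its distinguished nodes sent to
$h(a)$ and $h(b)$. Glue these two nodes to $a$ and $b$. Since $V$ is proper,
this does not identify distinct nodes of $\pi$. Then
$\V(\pi)\subseteq\V(D')$, and $h$ extends to a homomorphism $D'\to M$. As
$(s,t)\notin Q(M)$, we get $(u,v)\in Q(\pi)\setminus Q(D')$.

Conversely, let $\V(D)\subseteq\V(D')$ and
$(u',v')\in Q(D)\setminus Q(D')$. After adding isolated nodes, we may assume
that $D'$ contains all nodes of $D$. Some expansion $(\pi,u,v)$ has a
homomorphism $g$ to $D$ sending $u,v$ to $u',v'$. Lemma~\ref{lem:dual} gives
a template and a homomorphism $g':D'\to M$ sending $u',v'$ to $s,t$. The map
$g$ sends $\V(\pi)$ into $\V(D)\subseteq\V(D')$, and $g'$ sends $\V(D')$
into $\V(M)$. So $g'\circ g$ yields a counterexample.
\end{proof}

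\begin{prop}\label{prop:expspace}
The existence of a counterexample can be decided in exponential space.
\end{prop}

\begin{proof}
We treat each template $(M,s,t)$ and each disjunct of $Q$ in turn. As
in~\cite{CGLV00a}, encode an expansion by listing the paths of its atoms one
after the other. Each path is written as an alternating sequence of node
symbols and letters. The symbol of a node gives its image under $h$ and the
set of variables of the disjunct that it represents. The alphabet is
exponential.

The encodings with $h(u)=s$ and $h(v)=t$ are recognized by a
nondeterministic automaton $\mathcal A$ of exponential size. It guesses
which atoms take the empty word and the images of the variables, and then
runs the automata of the atoms.

We also need an automaton $\mathcal A'$ that accepts an encoding iff some
$(a,b)\in V(\pi)$, with $V\in\V$, has $(h(a),h(b))\notin V(M)$. The
relations $V(M)$ can be computed in exponential time. Fix a disjunct of $V$,
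and suppose that a node position is marked for each of its variables. Each
atom can then be checked by a two-way automaton with polynomially many
states. It follows a path in the encoding while simulating the automaton of
the atom. At a position representing a variable of $Q$, it may store that
variable and move to any other position representing it.

Each of these automata has an equivalent one-way automaton of exponential
size~\cite{Var}. Take their product. Check also that each variable is marked
once, and that the images of the two output variables form a pair outside
$V(M)$. Then project the marks away. The union over all views and disjuncts
is $\mathcal A'$, and it has exponential size.

There is a counterexample for this template and disjunct iff
$L(\mathcal A)\not\subseteq L(\mathcal A')$. This can be tested in space
polynomial in the sizes of the two automata.
\end{proof}

\subsection{Existence of a Datalog rewriting}

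Consider an instance $E$ with a linear order on its nodes. Let $I$ be an
initial segment, and let $\rho$ be one of the relations of $E$ or its
inverse. An \emph{induced matching} across $I$ is a sequence of pairs
$(a_i,b_i)$, with $a_i\in I$ and $b_i\notin I$, such that
$(a_i,b_j)\in\rho$ iff $i=j$. The \emph{width} of the order is the largest
size of an induced matching, over all $I$ and $\rho$. This is the linear
version of Vatshelle's mim-width~\cite{Vat}.

\paragraph{The case of expansions}

\begin{lem}\label{lem:width}
One can compute $w\ge1$ from $Q$ and $\V$ such that every expansion
$(\pi,u,v)$ of $Q$ has an order on its nodes that begins with $u,v$ and
induces an order of width at most $w$ on $\V(\pi)$.
\end{lem}

\begin{proof}
List first the nodes that correspond to variables, beginning with $u,v$.
Then list the inner nodes of the paths, one path after the other, each in
its natural order. Let $I$ be a nonempty initial segment. Let $S$ consist of
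the nodes corresponding to variables and the last node of $I$. Call the
nodes of $I\setminus S$ \emph{left}, and the nodes outside $I\cup S$
\emph{right}. No edge of $\pi$ joins a left node and a right node, and $|S|$
is bounded in terms of $Q$.

Consider a match of a disjunct of $V\in\V$ in $\pi$, with a path and an
accepting run for each atom. Its \emph{trace} records
\begin{itemize}
\item the disjunct;
\item for each variable, its image if this lies in $S$, and otherwise
whether the image is left or right;
\item for each atom whose path meets $S$, the first node of $S$ on the path
and the state of the run at that point.
\end{itemize}
The number of traces has a bound computable from $Q$ and $\V$.

Let $\mu$ and $\mu'$ be matches with the same trace. Assign the left
variables as in $\mu$ and all others as in $\mu'$. This is again a match.
An atom without right variables is satisfied as in $\mu$, and an atom
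without left variables as in $\mu'$. For an atom with one variable on each
side, both paths meet $S$. They first do so at the same node and in the same
state, so the beginning of either path can be continued by the rest of the
other.

Now take an induced matching across $I$. At most $|S|$ of its pairs contain
a node of $S$. Choose a match for each remaining pair. If two pairs
$(a_i,b_i)$ and $(a_j,b_j)$ had matches with the same trace, then
$(a_i,b_j)$ would belong to the relation. Hence the size of the matching is
at most $|S|$ plus the number of traces.
\end{proof}

Fix a template $(M,s,t)$, and let $k=2w\,|\V|\,|M|$, where $|\V|$ counts
queries and $|M|$ counts nodes. We use a version of the canonical program
of~\cite{FV}. It has a predicate $N^M_{\bar m}$ of arity $j$ for each tuple
$\bar m=(m_1,\dots,m_j)$ of nodes of $M$, with $0\le j\le k+1$. Its rules
are
\begin{align}
 N^M_{\bar m}(\bar z)&\leftarrow V(z_p,z_q)
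 &&\text{if }V\in\V\text{ and }(m_p,m_q)\notin V(M),\label{r:clash}\\
 N^M_{\bar m}(\bar z)&\leftarrow
 N^M_{m_{i_1}\dots m_{i_r}}(z_{i_1},\dots,z_{i_r})
 &&\text{if }1\le i_1<\dots<i_r\le j,\ r\ge0,\label{r:weak}\\
 N^M_{\bar m}(\bar z)&\leftarrow
 \textstyle\bigwedge_{m\in M}N^M_{\bar m m}(\bar z,z)
 &&\text{if }j\le k.\label{r:cases}
\end{align}
Head variables missing from a body range over the nodes of the instance, a
set definable in Datalog. By induction on derivations the program is
\emph{sound}: if it derives $N^M_{\bar m}(\bar a)$ on $E$, then no
$M$-coloring of $E$ sends $\bar a$ to $\bar m$.

\begin{lem}\label{lem:sweep}
Let $a_1,\dots,a_n$, with $n\ge2$, be an order of width at most $w$ on the
nodes of $E$. If no $M$-coloring of $E$ sends $a_1,a_2$ to $s,t$, then the
program derives $N^M_{st}(a_1,a_2)$.
\end{lem}

\begin{proof}
Let $I_i=\{a_1,\dots,a_i\}$. A map $g$ from $I_i$ to $M$ is \emph{valid} if
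it sends $a_1,a_2$ to $s,t$ and respects all facts of $E$ inside $I_i$. We
say that $R\subseteq I_i$ \emph{represents} $g$ if the following holds for
every relation or inverse relation $\rho$ of $E$. Whenever $(a,b)\in\rho$
with $a\in I_i$ and $b\notin I_i$, there is $a'\in R$ with $(a',b)\in\rho$
and $g(a')=g(a)$.

An inclusion-minimal representing set $R$ has at most $k$ elements. Indeed,
for each $a\in R$ there are $\rho$ and $b\notin I_i$ such that $a$ is the
only element of $R$ of color $g(a)$ that is $\rho$-related to $b$. For a
fixed color and a fixed $\rho$, these pairs $(a,b)$ form an induced
matching.

We prove the following by downward induction on $i$, for $2\le i\le n$.
\begin{quote}
If $g$ is valid on $I_i$, and $R$ represents $g$ and has at most $k$
elements, then the program derives $N^M_{g(R)}(R)$.
\end{quote}
Here sets are listed in increasing order. For $i=n$ there is no valid map.
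Let $i<n$ and $R^+=R\cup\{a_{i+1}\}$. For each node $m$ of $M$, let $g_m$
extend $g$ by sending $a_{i+1}$ to $m$.
\begin{itemize}
\item Suppose $g_m$ is not valid. It violates a fact relating $a_{i+1}$ to
itself or to a node of $I_i$. In the second case we may take that node in
$R$, since $R$ represents $g$. Rule~\eqref{r:clash} derives
$N^M_{g_m(R^+)}(R^+)$.
\item Suppose $g_m$ is valid. Then $R^+$ represents $g_m$, and so does a
subset of $R^+$ of size at most $k$. The induction hypothesis and
rule~\eqref{r:weak} derive $N^M_{g_m(R^+)}(R^+)$.
\end{itemize}
Rule~\eqref{r:cases} now derives $N^M_{g(R)}(R)$.

Finally, consider the map sending $a_1,a_2$ to $s,t$. If it is valid, apply
the claim with $R=I_2$. Otherwise rule~\eqref{r:clash} applies directly.
\end{proof}

\paragraph{From expansions to arbitrary databases}

\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
The complexity bound follows from Propositions~\ref{prop:criterion}
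and~\ref{prop:expspace}. Assume that $\V$ determines $Q$ in a monotone way.
Combine the programs of all templates, and add the goal rule
\[
 G(x,y)\leftarrow\bigwedge_{(M,s,t)}N^M_{st}(x,y).
\]
This program can be computed from $Q$ and $\V$. We show that it is a
rewriting.

Let $u',v'$ be nodes of $\V(D)$ with $(u',v')\notin Q(D)$. By
Lemma~\ref{lem:dual}, for some template there is a homomorphism $D\to M$
sending $u',v'$ to $s,t$. It restricts to an $M$-coloring of $\V(D)$. By
soundness, $G(u',v')$ is not derived.

Now let $(u',v')\in Q(D)$. Take an expansion $(\pi,u,v)$ with a homomorphism
$g:\pi\to D$ sending $u,v$ to $u',v'$. The nodes $u,v$ are distinct, and by
determinacy they are nodes of $\V(\pi)$. By
Proposition~\ref{prop:criterion}, for no template is there an $M$-coloring
of $\V(\pi)$ sending $u,v$ to $s,t$. Lemmas~\ref{lem:width}
and~\ref{lem:sweep} show that $G(u,v)$ is derived on $\V(\pi)$. Since $g$
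maps $\V(\pi)$ homomorphically to $\V(D)$, the program derives $G(u',v')$ on
$\V(D)$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:acyclic},
Corollary~\ref{cor:undec}, and Theorems~\ref{thm:nodatalog}
and~\ref{thm:pairs}.

\section{Conclusions}

For proper binary CRPQs, decidability of monotone determinacy and the
guarantee of a Datalog rewriting hold for the same query shapes, namely the
acyclic ones. The boundary is the same for RPQ views and for arbitrary CRPQ
views. Beyond it, answering a query that is determined in a monotone way can
be as hard as separating any given disjoint $\NP$ pair.

The classification concerns shapes whose atoms carry arbitrary regular
languages. A particular query of cyclic shape may still behave well, and our
lower bounds use unions inside regular expressions in an essential way. It
would be useful to know what happens for restricted expressions, such as
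single letters and their transitive closures. We also leave open whether the
existence of a Datalog rewriting is decidable for queries of cyclic shape.
By Theorem~\ref{thm:nodatalog}, this problem is different from monotone
determinacy.

\end{document}
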